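\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{A converse to the convergence theorem for the proximal point algorithm in CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We show that convergence of the proximal point algorithm characterizes the CAT(0) condition among Busemann spaces. There is a compact three-dimensional CAT(0) space $K$ such that a complete locally compact Busemann space $X$ is CAT(0) if and only if the algorithm always converges in $X\times K$. Another equivalent condition is the existence, in the powers of $X$, of uniform rates of metastability of the kind obtained by Leu\c stean and Sipo\c s. In a class of such spaces that is closed under products, the algorithm always converges if and only if all the spaces are CAT(0) or all proximal sequences have finite length. We also construct a uniformly convex Busemann metric on the three-dimensional ball for which the algorithm can diverge.
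\end{abstract}

\section{Introduction}

The proximal point algorithm of Martinet \cite{Mar70}, Rockafellar \cite{Roc76} and Br\'ezis and Lions \cite{BreLio78} was designed for Hilbert spaces, but its formulation uses only distances. Let $X$ be a geodesic space and $f:X\to(-\infty,+\infty]$ a convex, lower semicontinuous (lsc), proper function that attains its minimum. For $\gamma>0$, its resolvent in the sense of Jost \cite{Jos95} is
\begin{equation}\label{resolvent}
J_{\gamma f}x:=\argmin_{y\in X}\left[f(y)+\frac1{2\gamma}d^2(x,y)\right].
\end{equation}
By {\em weights} we always mean positive numbers $\gamma_n$ with $\sum_{n=0}^\infty\gamma_n=\infty$. A {\em proximal sequence} is a sequence $(x_n)$ which, for some such $f$ and some weights, satisfies
\[x_{n+1}=J_{\gamma_nf}x_n\quad\text{for all }n\in\N.\]
Ba\v{c}\'ak \cite{Bac13} proved that in a complete CAT(0) space every proximal sequence $\Delta$-converges to a minimizer. Strong convergence can fail in Hilbert space \cite{Gul91}, but compactness restores it (see \cite[Remark 1.7]{Bac13}).

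\begin{theorem}[Ba\v{c}\'ak]\label{bacak}
In a complete locally compact CAT(0) space, every proximal sequence converges to a minimizer of its function.
\end{theorem}

Leu\c stean and Sipo\c s \cite{LeuSip17,LeuSip18} analyzed this theorem by proof mining, using the quantitative theory of Fej\'er monotone sequences of \cite{KohLeuNic18}. They found an explicit rate of metastability that depends on the space only through a modulus of total boundedness. Both notions are recalled below. We shall need the following case of their result.

\begin{theorem}[{\cite[Theorem 3.5]{LeuSip17}}]\label{leusip}
For every $\alpha:\N\to\N$ there is a common rate of metastability for all proximal sequences with weights $\gamma_n=1$ in all compact CAT(0) spaces with modulus of total boundedness $\alpha$.
\end{theorem}

It is natural to ask how much geometry these theorems require. The logical metatheorems of proof mining cover all $W$-hyperbolic spaces \cite{Koh05}, and much of the theory of nonexpansive iterations passes from CAT(0) spaces to uniformly convex $W$-hyperbolic ones \cite{Leu07,AriLeuLop14}. For \eqref{resolvent} to be unambiguous, midpoints have to be unique, as one sees by taking for $f$ a multiple of the distance to a point. The uniquely geodesic $W$-hyperbolic spaces are exactly the Busemann spaces \cite{AriLeuLop14}, so these are the natural setting for the question.

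In a compact Busemann space the algorithm is well defined and all its cluster points are minimizers. What is lost is Fej\'er monotonicity, the fact that the distance to each minimizer is nonincreasing. The extensions of Theorem \ref{bacak} in \cite{OhtPal15,EspNic16,KimKoh17,LeuNicSip18} keep an upper curvature bound in the sense of Alexandrov, and the quantitative frameworks of \cite{Pis23,FrePis26} assume some form of Fej\'er monotonicity. In Banach spaces, one has moduli of continuity for the resolvent under uniform convexity \cite{BacKoh18} and weak subsequential convergence of the iterates under reflexivity \cite{Bre09}; see \cite{RicQia26} for a recent study of a related method without Fej\'er monotonicity. We know of no published result that decides whether Theorems \ref{bacak} and \ref{leusip} extend to Busemann spaces.

\mbox{}

In this paper we prove a converse to both theorems. Our main result, Theorem \ref{main}, says that a complete locally compact Busemann space $X$ is CAT(0) as soon as the conclusion of Theorem \ref{bacak} holds in the product of $X$ with one fixed compact CAT(0) space. The latter may be the Hilbert cube or a certain three-dimensional space. Likewise, $X$ is CAT(0) as soon as the conclusion of Theorem \ref{leusip} holds in the powers of $X$, with any rate, computable or not. Theorem \ref{dichotomy} shows that in a class of spaces closed under products, the only alternative to the CAT(0) condition is that all proximal sequences have finite length. No smoothness, uniform convexity or extendability of geodesics is assumed.

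The proof has two parts. If $X$ is not CAT(0), we find in $X\times\R$ three geodesic segments, at distance $O(\eps)$ from one another, such that cyclic projection onto them moves a point lengthwise by an amount of order $\eps$. This cyclic motion need not be a descent for any convex function. It becomes one when it is run simultaneously with a proximal sequence in another space, and if that sequence has infinite length, the drift never stops.

The closest earlier work is that of Kell \cite{Kel16}, who proved that a complete uniformly convex Busemann space $X$ is CAT(0) if nearest point projections in $X\times\R$ are nonexpansive. The idea of adding a real factor in order to detect non-Euclidean geometry appears there. Foertsch, Lytchak and Schroeder \cite{FoeLytSch07} proved that Busemann spaces satisfying the Ptolemy inequality are CAT(0). Both results assume an exact inequality, whereas our hypothesis is only asymptotic. The linear prototype of the drift is James' theorem \cite{Jam47} that, in dimension at least three, Birkhoff orthogonality is additive on the left only in inner product spaces. Fitting a convex function to a prescribed trajectory by letting its values decay quickly is a known technique in Euclidean spaces \cite{DurLem19,BolPau22}. For the finite length of proximal sequences in Euclidean spaces see \cite{DanDavDurLem15}; for self-contracted curves in CAT(0) spaces, including ones of infinite length in Hilbert space, see \cite{Oht17}.

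Section 2 gives a geometric description of proximal sequences, Section 3 produces the drift, and Section 4 combines the two.

Let us close the Introduction by fixing the terminology. We write $\N=\{0,1,2,\ldots\}$. A {\em geodesic} in $X$ is a map $c$ from a real interval to $X$ such that $d(c(s),c(t))=v|s-t|$ for a constant speed $v\geq0$. A function is {\em convex} if it is convex along every geodesic. A geodesic space is a {\em Busemann space} if $t\mapsto d(c(t),c'(t))$ is convex for any two geodesics with the same domain. In such a space any two points are joined by a unique segment $[x,y]$, the metric is jointly convex, and the distance to a nonempty convex set is convex. A geodesic space is {\em CAT(0)} if
\[s\mapsto d^2(p,c(s))-s^2\]
is convex for every point $p$ and every unit speed geodesic $c$. CAT(0) spaces are Busemann spaces. In a complete locally compact geodesic space, closed balls are compact. See \cite{BriHae99} for background.

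For $1<p<\infty$, we denote by $X\times_pZ$ the product with metric $(d_X^p+d_Z^p)^{1/p}$. Products and powers without an index are taken with $p=2$. The geodesics of $X\times_pZ$ are exactly the pairs of geodesics, by the equality case of Minkowski's inequality. Hence $X\times_pZ$ is a Busemann space if both factors are, and $X\times Z$ is CAT(0) if both factors are.

The {\em length} of a sequence $(x_n)$ is $\sum_nd(x_n,x_{n+1})$. A {\em rate of metastability} for it is a map $\Psi:\N\times\N^\N\to\N$ such that for all $k$ and $g$ there is an $N\leq\Psi(k,g)$ with
\[d(x_i,x_j)\leq\frac1{k+1}\quad\text{whenever }N\leq i,j\leq N+g(N).\]
A {\em modulus of total boundedness} for $X$ is a map $\alpha:\N\to\N$ such that any list of $\alpha(k)+1$ points of $X$ has two entries at distance at most $1/(k+1)$. A geodesic space with modulus $\alpha$ has diameter at most $\alpha(0)$, which is why no bound on the initial distance appears in Theorem \ref{leusip}.

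\begin{definition}
A complete locally compact Busemann space has the {\em convergence property} if every proximal sequence in it converges to a minimizer of its function.
\end{definition}

\section{Preliminaries on proximal sequences}

Throughout this section, $Y$ is a Busemann space. We first record some elementary facts that do not need the CAT(0) inequality.

\begin{lemma}\label{basic}
Let $f:Y\to(-\infty,+\infty]$ be convex, lsc and proper, and suppose that it attains its minimum.
\begin{enumerate}[(i)]
\item The problem \eqref{resolvent} has at most one solution. It has one if $Y$ is complete and locally compact.
\item Let $(x_n)$ be a proximal sequence for $f$, and put $r_n:=d(x_n,x_{n+1})$ and $\lambda_n:=r_n/\gamma_n$. Then for all $w\in Y$,
\begin{equation}\label{slope}
f(x_{n+1})+\lambda_nr_n\leq f(w)+\lambda_nd(x_n,w).
\end{equation}
\item If $(x_n)$ is bounded, then all its cluster points are minimizers of $f$.
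\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(i)]
\item Existence follows from the compactness of closed balls. Let $y,z$ be solutions and $m$ their midpoint. The convexity of $f$ and of $d(x,\cdot)$ forces $d(x,y)=d(x,z)=d(x,m)=:r$. The midpoint $x'$ of $[x,y]$ satisfies $d(x',m)\leq d(x,z)/2=r/2$, so it is the midpoint of $[x,m]$. By symmetry, it is also the midpoint of $[x,z]$. Thus $y,z,m$ are all at distance $r/2$ from $x'$. Repeating the argument, we get $d(y,z)\leq2^{1-n}r$ for all $n$.
\item We may assume that $f(w)<\infty$. Comparing $x_{n+1}$ with the points of $[x_{n+1},w]$, we get, for $t\in(0,1)$,
\[f(x_{n+1})+\frac{r_n^2}{2\gamma_n}\leq(1-t)f(x_{n+1})+tf(w)+\frac{\big((1-t)r_n+td(x_n,w)\big)^2}{2\gamma_n}.\]
Subtract the left-hand side, divide by $t$ and let $t\to0$.
\item We have $f(x_{n+1})+\gamma_n\lambda_n^2/2\leq f(x_n)$. Hence $(f(x_n))$ is nonincreasing and $\sum\gamma_n\lambda_n^2<\infty$, so $\liminf\lambda_n=0$. Taking a minimizer $w$ in \eqref{slope}, we obtain $f(x_n)\to\min f$. Lower semicontinuity gives the claim.\qedhere
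\end{enumerate}
\end{proof}

The next notion describes the shape of a proximal sequence without mentioning its function or its weights.

\begin{definition}
A {\em descent chain} in $Y$ is a bounded sequence $(p_k)_{k\in\N}$, with $p_k\neq p_{k+1}$ for all $k$, for which there are convex $1$-Lipschitz functions $\varphi_k:Y\to\R$ such that
\begin{gather}
\varphi_k(p_k)=d(p_k,p_{k+1}),\qquad\varphi_k(p_{k+1})=0,\label{C1}\\
\sup_{m\geq k+2}\varphi_k(p_m)<0.\label{C2}
\end{gather}
We call $[p_k,p_{k+1}]$ the $k$th {\em side} of the chain and $\varphi_k$ its {\em support}.
\end{definition}

By \eqref{C1} and the Lipschitz condition, $\varphi_k=d(\cdot,p_{k+1})$ on the $k$th side. A {\em subdivision} of a chain is the sequence obtained by cutting each side into finitely many nondegenerate pieces and listing their endpoints in order.

\begin{lemma}\label{subdiv}
Every subdivision $(p'_l)$ of a descent chain $(p_k)$ is a descent chain. A piece $[p'_l,p'_{l+1}]$ of the $k$th side has the support $\varphi'_l:=\varphi_k-\varphi_k(p'_{l+1})$. If it is not the last piece of that side, then
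\begin{equation}\label{slack}
\varphi'_l(p'_m)\leq-d(p'_{l+1},p'_{l+2})\quad\text{for all }m\geq l+2.
\end{equation}
\end{lemma}
\begin{proof}
Condition \eqref{C1} is clear. By convexity, $\varphi_k\leq0$ on all sides after the $k$th. If the piece is not the last one, it follows that $\varphi_k(p'_m)\leq\varphi_k(p'_{l+2})$ for $m\geq l+2$, which is \eqref{slack}. For the last piece, $\varphi'_l=\varphi_k$. By convexity again, this function is negative at the finitely many vertices on $[p_{k+1},p_{k+2}]$ other than $p_{k+1}$, and it is at most $\sup_{m\geq k+2}\varphi_k(p_m)$ on all subsequent sides.
\end{proof}

The following two propositions show that proximal sequences and descent chains are essentially the same objects.

\begin{proposition}\label{ppa-to-chain}
A bounded proximal sequence that is not eventually constant is a descent chain.
\end{proposition}
\begin{proof}
We use the notation of Lemma \ref{basic}. If $r_n=0$ for some $n$, then $x_{n+1}$ is a minimizer by \eqref{slope}, and the sequence is eventually constant. So all $r_n$ are positive and $(f(x_n))$ is strictly decreasing. Fix $n$ and put
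\[h(y):=\inf_{w\in Y}\big[f(w)+\lambda_nd(y,w)\big].\]
This function is finite and $\lambda_n$-Lipschitz, it satisfies $h\leq f$, and it is convex because the metric is jointly convex. By \eqref{slope}, $h(x_n)=f(x_{n+1})+\lambda_nr_n$. The Lipschitz condition and $h\leq f$ then give $h(x_{n+1})=f(x_{n+1})$. For $m\geq n+2$ we have $h(x_m)\leq f(x_{n+2})<f(x_{n+1})$. Thus $(h-f(x_{n+1}))/\lambda_n$ is a support for the $n$th side.
\end{proof}

\begin{proposition}\label{chain-to-ppa}
Let $(p_k)$ be a descent chain that has a cluster point, and let $(\gamma_n)$ be any weights. There is a convex Lipschitz function $f:Y\to\R$, attaining its minimum, whose proximal sequence with these weights and with $x_0=p_0$ exists and is a subdivision of $(p_k)$.
\end{proposition}
\begin{proof}
Put $r_k:=d(p_k,p_{k+1})$ and $\sigma_k:=-\sup_{m\geq k+2}\varphi_k(p_m)>0$, and let $b$ be the diameter of the chain. Since $\sum\gamma_n=\infty$, we can choose $0=n_0<n_1<\ldots$ recursively so that the numbers
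\[\lambda_k:=r_k\Big/\sum_{n=n_k}^{n_{k+1}-1}\gamma_n\]
satisfy $2b\lambda_{k+1}\leq\lambda_k\min\{r_k,\sigma_k\}$. In particular, $\lambda_{k+1}\leq\lambda_k/2$. Define
\[a_k:=\sum_{j\geq k}\lambda_jr_j\leq2b\lambda_k,\qquad f_k:=a_{k+1}+\lambda_k\varphi_k,\qquad f:=\sup_kf_k.\]
As $f_k\to0$ pointwise, $f$ is finite and nonnegative. It is also convex and $\lambda_0$-Lipschitz.

We claim that $f(p_m)=a_m$ for all $m$. By \eqref{C1}, $f_k(p_m)=a_m$ for $m\in\{k,k+1\}$. If $m\geq k+2$, then
\[f_k(p_m)\leq2b\lambda_{k+1}-\lambda_k\sigma_k\leq0\leq a_m.\]
If $m<k$, then
\[f_k(p_m)\leq a_k+\lambda_kb\leq a_k+\lambda_{k-1}r_{k-1}=a_{k-1}\leq a_m.\]
The claim follows. In particular, $f$ attains its minimum $0$ at any cluster point of the chain.

On the $k$th side, $f_k$ is affine, $f\geq f_k$, and equality holds at both ends. By convexity, $f=f_k$ on the whole side. Let $x$ be a point of this side with $d(x,p_{k+1})\geq\gamma\lambda_k$, and let $x'\in[x,p_{k+1}]$ be at distance $\gamma\lambda_k$ from $x$. For every $y\in Y$,
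\begin{align*}
f(y)+\frac{d^2(x,y)}{2\gamma}&\geq f_k(x)-\lambda_kd(x,y)+\frac{d^2(x,y)}{2\gamma}\\
&\geq f_k(x)-\frac{\gamma\lambda_k^2}2=f(x')+\frac{d^2(x,x')}{2\gamma}.
\end{align*}
By Lemma \ref{basic}.(i), $J_{\gamma f}x=x'$. The definition of $\lambda_k$ now shows, by induction, that the iterates move along the sides and that $x_{n_k}=p_k$ for all $k$.
\end{proof}

\section{Geometric results on Busemann spaces}

In this section, $X$ is a Busemann space. We shall detect a failure of the CAT(0) condition by comparing nearby geodesics.

Let $I$ be a nondegenerate compact interval with interior $I^\circ$. Let $c,c_j:I\to X$ be unit speed geodesics, and let $\eps_j$ be positive numbers tending to $0$ such that, for some constant $M$,
\[d(c(t),c_j(t))\leq M\eps_j\quad\text{for all }t\in I\text{ and all }j.\]
Whenever $t$ and $t+\eps_ja$ belong to $I$, put
\[H_j(t,a):=\frac1{\eps_j}\,d\big(c(t),c_j(t+\eps_ja)\big).\]
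Each $H_j$ is jointly convex, and $0\leq H_j(t,a)\leq M+|a|$. Every compact subset of $I^\circ\times\R$ lies in the domain of $H_j$ for large $j$. By the compactness theorem for convex functions \cite[Theorem 10.9]{Roc70} and a diagonal argument, a subsequence of $(H_j)$ converges locally uniformly on $I^\circ\times\R$ to a continuous convex function $H$.

\begin{definition}
Any such limit $H$ is a {\em Jacobi function} of $X$. It is {\em Euclidean} if $a\mapsto H^2(t,a)-a^2$ is affine for every $t\in I^\circ$.
\end{definition}

On a Riemannian manifold, $H(t,a)=\|V(t)+ac'(t)\|$ for a Jacobi field $V$, and this function is Euclidean. The next proof is a metric form of the classical argument that derives Hessian comparison from the convexity of $\|V\|$.

\begin{proposition}\label{jacobi}
If all Jacobi functions of $X$ are Euclidean, then $X$ is CAT(0).
\end{proposition}
\begin{proof}
Let $p\in X$, let $\eta:[0,\ell]\to X$ be a unit speed geodesic, and put $L(s):=d(p,\eta(s))$. We have to show that $L^2(s)-s^2$ is convex. This function is affine if $p$ lies on $\eta$, so assume that $L>0$. Let $c_s:[0,L(s)]\to X$ be the unit speed geodesic from $p$ to $\eta(s)$. The Busemann condition gives
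\begin{equation}\label{fan}
d\big(c_s(\tau L(s)),c_{s'}(\tau L(s'))\big)\leq\tau|s-s'|\quad\text{for all }\tau\in[0,1].
\end{equation}
Since $L$ is $1$-Lipschitz, it follows that $d(c_s(t),c_{s'}(t))\leq2|s-s'|$ whenever both points are defined.

Let $\tau:[0,\ell]\to(0,1]$ be a $C^1$ function that equals $1$ exactly at $0$ and $\ell$. By \eqref{fan},
\[\omega(s):=c_s(\tau(s)L(s))\]
is a Lipschitz curve from $\eta(0)$ to $\eta(\ell)$. Its metric derivative $|\omega'|$ exists almost everywhere, and $\ell\leq\int_0^\ell|\omega'|$ (see \cite[Theorem 1.1.2]{AmbGigSav08}). By the Cauchy--Schwarz inequality,
\begin{equation}\label{energy}
\ell\leq\int_0^\ell|\omega'|^2\,ds.
\end{equation}

Fix $s\in(0,\ell)$ at which $L'$ and $|\omega'|$ exist. In this paragraph, $\tau,\tau',L,L'$ are evaluated at $s$. Put $t:=\tau L$ and choose $t_1\in(t,L)$. For a suitable sequence $\eps_j\to0$, the geodesics $c_s$ and $c_{s+\eps_j}$, restricted to $[0,t_1]$, define a Jacobi function $H$. The distances from $p$ to $c_s(t)$ and to $c_{s+\eps_j}(t+\eps_ja)$ differ by $\eps_j|a|$, so $H(t,a)\geq|a|$. The affine function $a\mapsto H^2(t,a)-a^2$ is therefore nonnegative on $\R$, hence constant. Taking $s'=s+\eps_j$ in \eqref{fan} and passing to the limit, we get $H(t,\tau L')\leq\tau$. So the constant is at most $\tau^2-(\tau L')^2$, and
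\begin{equation}\label{speed}
|\omega'|^2(s)=H^2(t,\tau L'+\tau'L)\leq\tau^2+2\tau\tau'LL'+(\tau'L)^2.
\end{equation}

Now let $\psi$ be a $C^1$ function that is positive on $(0,\ell)$ and vanishes at the endpoints. Apply \eqref{energy} and \eqref{speed} to $\tau=1-\delta\psi$ for small $\delta>0$. Subtracting $\ell$, dividing by $\delta$ and letting $\delta\to0$, we obtain
\[0\leq-\int_0^\ell\big(2\psi+\psi'(L^2)'\big)\,ds=-\int_0^\ell\psi'(s)\,\big(L^2(s)-s^2\big)'\,ds.\]
The inequality extends to all nonnegative test functions $\psi$, by adding a small multiple of $s(\ell-s)$ and passing to the limit. Thus the Lipschitz function $L^2(s)-s^2$ has a nonnegative second derivative in the sense of distributions, so it is convex.
\end{proof}

We now turn a non-Euclidean Jacobi function into a drift of cyclic projections. The joint continuity of $H$ is what makes the drift persist along a whole interval.

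\begin{proposition}\label{drift}
Suppose that $X$ is not CAT(0), and let $\rho>0$. Then there are
\begin{itemize}
\item nondegenerate compact intervals $I_0\subseteq I\subseteq(0,\rho)$,
\item a nonconstant geodesic $\Gamma:I\to X\times[0,\rho]$,
\item constants $\kappa,C>0$ and a set $E\subseteq(0,\infty)$ with $\inf E=0$,
\end{itemize}
with the following property. For all $\eps\in E$, $t\in I_0$ and $\iota\in\{-1,1\}$, there are geodesic segments $\Lambda_1,\Lambda_2,\Lambda_3$ and points $q_0=\Gamma(t),q_1,q_2,q_3$ in $X\times[0,\rho]$ such that
\begin{enumerate}[(i)]
\item $q_i$ is a point of $\Lambda_i$ nearest to $q_{i-1}$, for $i=1,2,3$;
\item $q_3=\Gamma(t')$ for some $t'\in I$ with $\kappa\eps\leq\iota(t'-t)\leq C\eps$;
\item the set $\{q_0,q_1,q_2,q_3\}$ has diameter at most $C\eps$;
\item $d(\Gamma(s),\Lambda_i)\leq C\eps$ for all $s\in I$ and $i=1,2,3$.
\end{enumerate}
\end{proposition}
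\begin{proof}
By Proposition \ref{jacobi}, there are data $I,c,c_j,\eps_j,M$ as above, with $H_j\to H$, and a point $t_0\in I^\circ$ such that $H^2(t_0,a)-a^2$ is not affine in $a$. Shrinking $I$ around $t_0$ and translating the parameter, we may assume that $I\subseteq(0,\rho)$. Put $\Gamma(s):=(c(s),s)$.

For $t\in I^\circ$ and $w\in\R$, let $A(t,w)$ be the unique minimizer of the strictly convex coercive function
\begin{equation}\label{limitproblem}
a\mapsto H^2(t,a)+(a-w)^2.
\end{equation}
We need a stability property of $A$. Suppose that $s_j\to t\in I^\circ$ and that $a_j$ minimizes one of the expressions
\begin{equation}\label{problems}
H_j^2(s_j,a)+(a-w)^2,\qquad H_j^2(s_j-\eps_ja,a)+(a-w)^2
\end{equation}
over all $a$ for which it is defined. Then $a_j\to A(t,w)$. Indeed, comparison with $a=0$ gives $(a_j-w)^2\leq M^2+w^2$, and both expressions converge to \eqref{limitproblem} uniformly on bounded sets. Hence every cluster point of the bounded sequence $(a_j)$ minimizes \eqref{limitproblem}. The same argument shows that $A(\cdot,w)$ is continuous.

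Put $B(t,w):=A(t,w)-w/2$. We claim that $B(t_0,\cdot)$ is not constant. Suppose that it has the constant value $b$. Then every $a\in\R$ equals $A(t_0,w)$ for $w=2(a-b)$, so $2(w-a)=2a-4b$ is a subgradient of $H^2(t_0,\cdot)$ at $a$. It follows that $H^2(t_0,a)-a^2$ is affine, a contradiction. By the claim and by continuity, there are $w_+,w_-\in\R$, $\kappa>0$ and a nondegenerate compact interval $I_0\subseteq I^\circ$ such that
\begin{equation}\label{gap}
B(t,w_+)-B(t,w_-)\geq2\kappa\quad\text{for all }t\in I_0.
\end{equation}

Let $(w,w'):=(w_+,w_-)$ if $\iota=1$, and $(w,w'):=(w_-,w_+)$ if $\iota=-1$. For $\eps=\eps_j$, define
\begin{align*}
\Lambda_1&:=\{(c_j(s),\,s-\eps w)\mid s\in I\},\\
\Lambda_2&:=\{(c(s),\,s+\eps(w'-w))\mid s\in I\},\\
\Lambda_3&:=\Gamma(I).
\end{align*}
These are geodesic segments, and they lie in $X\times[0,\rho]$ for large $j$. Given $t\in I_0$, define $q_1,q_2,q_3$ by (i), and write the corresponding values of the parameter $s$ as
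\[t_1=t+\eps a^{(1)},\qquad t_2=t_1-\eps a^{(2)},\qquad t'=t_2+\eps a^{(3)}.\]
Dividing the squared distances by $\eps^2$, we see that $a^{(1)}$, $a^{(2)}$ and $a^{(3)}$ minimize, respectively,
\begin{gather*}
H_j^2(t,a)+(a-w)^2,\qquad H_j^2(t_1-\eps a,a)+(a-w')^2,\\
a^2+(a-w'+w)^2.
\end{gather*}
Comparison with $a=0$ bounds the three minimal values and the three minimizers independently of $j$ and $t$. For a sufficiently large $C$, this gives (iii) and the upper bound in (ii), while (iv) follows from the definition of the segments.

For large $j$ we have $a^{(3)}=(w'-w)/2$ for all $t\in I_0$. The first two problems are of the form \eqref{problems}. By the stability property, the continuity of $A(\cdot,w)$ and $A(\cdot,w')$, and the compactness of $I_0$,
\[\frac{t'-t}{\eps}=a^{(1)}-a^{(2)}+\frac{w'-w}2\longrightarrow B(t,w)-B(t,w')\]
as $j\to\infty$, uniformly in $t\in I_0$. By \eqref{gap}, the lower bound in (ii) holds for both signs and all $t\in I_0$ once $j$ is at least some $j_0$. Take $E:=\{\eps_j\mid j\geq j_0\}$.
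\end{proof}

We call $(q_0,q_1,q_2,q_3)$ a {\em cycle} of scale $\eps$ and sign $\iota$.

\section{Divergence results on the proximal point algorithm}

We are ready to combine the cycles with a descent chain in a second space.

\begin{theorem}\label{divergence}
Let $X$ and $Z$ be Busemann spaces and let $\rho>0$. Suppose that $X$ is not CAT(0) and that $Z$ contains a convergent descent chain of infinite length. Then, for any weights, some convex Lipschitz function on $X\times[0,\rho]\times Z$ has a relatively compact proximal sequence with these weights whose cluster points form a nondegenerate geodesic segment. The $Z$-components of the iterates lie on the sides of the given chain.
\end{theorem}
\begin{proof}
Put $W:=X\times[0,\rho]$, and take $I_0,I,\Gamma,\kappa,C,E$ from Proposition \ref{drift}. Fix $u<v$ in the interior of $I_0$. Let $(z_i)$ be the given chain, $z_\infty$ its limit, and $r_i:=d(z_i,z_{i+1})$.

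Choose a nonincreasing sequence of scales $\eps_i\in E$, tending to $0$, such that
\[[u-C\eps_0,v+C\eps_0]\subseteq I_0\quad\text{and}\quad\tau_i:=2C\eps_i\leq r_i/12.\]
Put $N_i:=\lfloor r_i/(6\tau_i)\rfloor$, so that $N_i\geq r_i/(12\tau_i)$. Cut $[z_i,z_{i+1}]$ into $3N_i$ {\em short} pieces of length $\tau_i$, followed by one {\em long} piece. The long piece has length at least $r_i/2\geq\tau_i$. Let $(\zeta_k)$ be the resulting subdivision, with the supports $\psi_k$ given by Lemma \ref{subdiv}. If $[\zeta_k,\zeta_{k+1}]$ is a short piece of the $i$th side, then \eqref{slack} gives
\begin{equation}\label{clock}
\psi_k(\zeta_m)\leq-\tau_i\quad\text{for all }m\geq k+2.
\end{equation}

We define points $w_k\in W$, starting from $w_0:=\Gamma(u)$. On a long piece, we set $w_{k+1}:=w_k$. On each of the $N_i$ consecutive triples of short pieces of the $i$th side, the points $w_k$ perform one cycle of scale $\eps_i$. Each cycle starts at the point $\Gamma(t)$ where the previous one ended. We use the sign $1$ until $t\geq v$, then the sign $-1$ until $t\leq u$, and so on. The parameter $t$ stays in $[u-C\eps_0,v+C\eps_0]\subseteq I_0$, so the construction can always be continued.

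During the $i$th side, $t$ travels a total distance of at least
\[N_i\kappa\eps_i\geq\frac{\kappa r_i}{24C}.\]
Since $\sum r_i=\infty$, the sign changes infinitely often. Since $\eps_i\to0$, the distance from $w_k$ to $\Gamma([u,v])$ tends to $0$, and every point of $\Gamma([u,v])$ is a cluster point of $(w_k)$.

We claim that $p_k:=(w_k,\zeta_k)$ is a descent chain in $W\times Z$. It is bounded, and consecutive terms are distinct. For a long piece, $(w,z)\mapsto\psi_k(z)$ is a support. Consider a short piece of the $i$th side. Then $w_{k+1}$ is a point nearest to $w_k$ in one of the segments $\Lambda$ of the current cycle. Put $\delta:=d(w_k,w_{k+1})\leq C\eps_i$ and
\[\varphi_k(w,z):=\frac{\delta\,d(w,\Lambda)+\tau_i\psi_k(z)}{\sqrt{\delta^2+\tau_i^2}}.\]
This function is convex, and it is $1$-Lipschitz by the Cauchy--Schwarz inequality. It satisfies
\[\varphi_k(p_k)=\sqrt{\delta^2+\tau_i^2}=d(p_k,p_{k+1}),\qquad\varphi_k(p_{k+1})=0.\]
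Let $m\geq k+2$. The point $w_m$ belongs to a cycle of scale at most $\eps_i$, so it is within $C\eps_i$ of $\Gamma(I)$, by Proposition \ref{drift}.(iii). By Proposition \ref{drift}.(iv), $d(w_m,\Lambda)\leq2C\eps_i$. Together with \eqref{clock}, this yields
\[\delta\,d(w_m,\Lambda)+\tau_i\psi_k(\zeta_m)\leq2C^2\eps_i^2-\tau_i^2=-\frac{\tau_i^2}2.\]
Thus \eqref{C2} holds, and the claim is proved.

By Proposition \ref{chain-to-ppa}, some subdivision of $(p_k)$ is a proximal sequence, with the prescribed weights, for a convex Lipschitz function. The side lengths of $(p_k)$ tend to $0$. Hence the distance from the iterates to the compact segment $\Gamma([u,v])\times\{z_\infty\}$ tends to $0$, and every point of this segment is a cluster point.
\end{proof}

To apply the theorem, we need compact CAT(0) spaces with chains of infinite length. The first one comes from the Hilbert cube
\[Q:=\prod_{n\geq1}[0,1/n]\subseteq\ell^2.\]
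We write $Q=[0,1]\times Q'$, where $Q':=\prod_{n\geq2}[0,1/n]$.

\begin{lemma}\label{cube}
The space $Q'$ contains a convergent descent chain of infinite length whose terms are finitely supported.
\end{lemma}
\begin{proof}
Let $(e_n)$ be the standard basis, and put
\[v_i:=\frac{e_{i+2}+e_{i+3}}{2(i+3)},\qquad z_i:=\sum_{j<i}v_j,\qquad\psi_i(z):=\frac{\langle z_{i+1}-z,v_i\rangle}{\|v_i\|}.\]
The $n$th coordinate of $z_i$ is nondecreasing in $i$ and is at most $\frac1{2n}+\frac1{2(n+1)}$. So $(z_i)$ lies in $Q'$ and converges. Its length $\sum\|v_i\|$ is infinite. Condition \eqref{C1} is immediate, and $\psi_i(z_m)=-\langle v_{i+1},v_i\rangle/\|v_i\|<0$ for all $m\geq i+2$.
\end{proof}

The second one is two-dimensional. It is a spiral of triangles around a point of infinite total angle.

\begin{lemma}\label{disc}
There is a compact CAT(0) space $D$, homeomorphic to a closed disc, that contains a convergent descent chain with side lengths
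\[r_i=\frac1{\sqrt{i+3}\,\log(i+3)}.\]
In particular, $\sum r_i^q=\infty$ whenever $1\leq q<2$.
\end{lemma}
\begin{proof}
Let $P$ be the Euclidean cone over $\R$. It consists of a vertex $o$, corresponding to $R=0$, and of the points $(R,\theta)$ with $R>0$ and $\theta\in\R$. Its metric is given by
\[d^2\big((R,\theta),(R',\theta')\big)=R^2+R'^2-2RR'\cos\min\{\pi,|\theta-\theta'|\}.\]
This is a CAT(0) space \cite[Theorem II.3.14]{BriHae99}. Sectors of angle less than $\pi$ are isometric to planar sectors, and points whose angles differ by at least $\pi$ are joined through $o$. Hence the sets $P_\beta:=\{\theta\geq\beta\}\cup\{o\}$ are convex, and
\[d\big((R,\theta),P_\beta\big)=R\sin(\beta-\theta)\quad\text{if }0\leq\beta-\theta\leq\pi/2.\]

We have $\sum r_i^2<\infty$ and $r_{i+1}\geq\frac23r_i$. Put $R_i:=\big(3\sum_{j\geq i}r_j^2\big)^{1/2}$. Then $R_i>2r_i$ and $R_i$ decreases strictly to $0$. We construct points $z_i=(R_i,\theta_i)$, starting from $\theta_0:=0$. Given $z_i$, put $\beta_i:=\theta_i+\arcsin(2r_i/R_i)$, and let $y_i$ be the foot of the perpendicular from $z_i$ to the ray $\theta=\beta_i$. Then $d(z_i,y_i)=2r_i$. Let $z_{i+1}$ be the midpoint of $[z_i,y_i]$. Its squared distance from $o$ is $R_i^2-4r_i^2+r_i^2=R_{i+1}^2$, as required, and $\theta_i<\theta_{i+1}<\beta_i$.

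The function $\psi_i:=d(\cdot,P_{\beta_i})-r_i$ is convex and $1$-Lipschitz, and it satisfies \eqref{C1}. Let $m\geq i+2$. Either $z_m\in P_{\beta_i}$, or
\[d(z_m,P_{\beta_i})=R_m\sin(\beta_i-\theta_m)\leq R_{i+2}\sin(\beta_i-\theta_{i+1})=\frac{R_{i+2}}{R_{i+1}}\,r_i.\]
This proves \eqref{C2}, so $(z_i)$ is a descent chain. It converges to $o$.

Let $D$ be the union of the solid triangles with vertices $o,z_i,z_{i+1}$. It is compact because $R_i\to0$. Its interior angle at $z_{i+1}$ is
\[\pi-\arccos\frac{r_i}{R_{i+1}}+\arccos\frac{2r_{i+1}}{R_{i+1}}\leq\pi.\]
If the angular coordinates of two points of $D\setminus\{o\}$ differ by less than $\pi$, the part of $D$ between their rays is therefore a convex planar polygon or a radial segment. Any other two points are joined through $o$. Thus $D$ is convex in $P$, and so it is CAT(0).

Finally, $D$ has the form $\{0\leq\theta<\theta_\infty,\ R\leq R(\theta)\}$, where $\theta_\infty:=\sup_i\theta_i$ and $R(\cdot)$ is continuous, positive and tends to $0$ at $\theta_\infty$. Reparametrizing the angle by a homeomorphism of $[0,\theta_\infty)$ onto $[0,1)$ embeds $D$ in the plane as a closed Jordan domain.
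\end{proof}

Theorem \ref{divergence} now gives finite-dimensional examples of divergence, by taking for $X$ a square in a strictly convex non-Euclidean normed plane. A variant of its proof lowers the dimension to three.

\begin{proposition}\label{three}
Let $2<p<\infty$. Then $[0,1]\times_pD$ is a uniformly convex Busemann space homeomorphic to the closed three-dimensional ball. For any weights, some convex Lipschitz function on it has a divergent proximal sequence with these weights.
\end{proposition}
\begin{proof}
Let $m$ be the midpoint of $[y,z]$. In each factor, the CAT(0) inequality implies
\[d^p(x,m)+2^{-p}d^p(y,z)\leq\frac12d^p(x,y)+\frac12d^p(x,z).\]
Adding the two inequalities gives the same one in the product, which is therefore uniformly convex.

Put $q:=p/(p-1)<2$. Let $(z_i)$ be the chain of Lemma \ref{disc}, with supports $\psi_i$, and let $m_i$ be the midpoint of its $i$th side. Put $h_i:=r_i/2$ and $\delta_i:=h_i^q/2$. Then $\delta_i<1/4$ and $\sum\delta_i=\infty$. We can therefore choose $s_i\in[0,1]$ with $|s_{i+1}-s_i|=\delta_i$ such that both $s_i\leq1/4$ and $s_i\geq3/4$ hold infinitely often. By Proposition \ref{chain-to-ppa}, it suffices to show that
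\[(s_0,z_0),\ (s_1,m_0),\ (s_1,z_1),\ (s_2,m_1),\ (s_2,z_2),\ \ldots\]
is a descent chain.

By Lemma \ref{subdiv}, the side from $(s_{i+1},m_i)$ to $(s_{i+1},z_{i+1})$ has the support $(s,z)\mapsto\psi_i(z)$. For the side from $(s_i,z_i)$ to $(s_{i+1},m_i)$, take
\[(s,z)\mapsto\frac{\delta_i^{p-1}|s-s_{i+1}|+h_i^{p-1}(\psi_i(z)-h_i)}{(\delta_i^p+h_i^p)^{1/q}}.\]
This function is convex, it is $1$-Lipschitz by H\"older's inequality, and it satisfies \eqref{C1}. At all later vertices $\psi_i\leq0$, so the numerator is at most $\delta_i^{p-1}-h_i^p=(2^{1-p}-1)h_i^p<0$.
\end{proof}

We come to the main result, the converse of Theorems \ref{bacak} and \ref{leusip}.

\begin{theorem}\label{main}
For a complete locally compact Busemann space $X$, the following are equivalent:
\begin{enumerate}[(i)]
\item $X$ is CAT(0);
\item $X\times Q$ has the convergence property;
\item $X\times[0,1]\times D$ has the convergence property;
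\item for every $\alpha:\N\to\N$ there is a common rate of metastability for all proximal sequences with weights $\gamma_n=1$ in all those compact convex subsets of the powers $X^l$, $l\geq1$, that have $\alpha$ as a modulus of total boundedness.
\end{enumerate}
\end{theorem}
\begin{proof}
If $X$ is CAT(0), then so are all the spaces in (ii)--(iv), and Theorems \ref{bacak} and \ref{leusip} apply. Suppose that $X$ is not CAT(0). Then (ii) and (iii) fail, by Theorem \ref{divergence} and Lemmas \ref{cube} and \ref{disc}. It remains to refute (iv).

The space $X$ contains a segment of some length $\rho>0$. Apply Theorem \ref{divergence} with weights $\gamma_n=1$, with $Z=\rho Q'$ and with the rescaled chain of Lemma \ref{cube}. We obtain a convex Lipschitz function $f$ and a bounded proximal sequence $(x_n)$ that is not Cauchy. Let $S$ be a closed ball of $X$ containing the $X$-components of all $x_n$. The space $S\times\rho Q$ is compact, so it has a modulus of total boundedness $\alpha$. This is also a modulus for each of its subsets
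\[K_l:=S\times\prod_{n=1}^l[0,\rho/n],\]
and $K_l$ is isometric to a compact convex subset of $X^{l+1}$.

Suppose that $\Psi$ is a rate as in (iv) for this $\alpha$. Since $(x_n)$ is not Cauchy, there are $k\in\N$ and $g:\N\to\N$ such that
\begin{equation}\label{notmeta}
d(x_N,x_{N+g(N)})>\frac1{k+1}\quad\text{for all }N\in\N.
\end{equation}
Put $n^*:=\max\{N+g(N)\mid N\leq\Psi(k,g)\}$. The $Z$-components of the iterates are finitely supported, so $x_0,\ldots,x_{n^*}$ lie in some $K_l$. A solution of \eqref{resolvent} that lies in $K_l$ also solves the problem restricted to $K_l$. Hence these points are the first terms of the proximal sequence of $f|_{K_l}$ starting from $x_0$. By \eqref{notmeta}, $\Psi$ is not a rate of metastability for that sequence, a contradiction.
\end{proof}

Since any convergent proximal sequence of infinite length can serve as the chain in Theorem \ref{divergence}, we also get the following dichotomy.

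\begin{theorem}\label{dichotomy}
Let $\mathcal C$ be a class of complete locally compact Busemann spaces that is closed under finite products. Then all members of $\mathcal C$ have the convergence property if and only if at least one of the following holds:
\begin{enumerate}[(i)]
\item all members of $\mathcal C$ are CAT(0);
\item all proximal sequences in all members of $\mathcal C$ have finite length.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (i) is sufficient by Theorem \ref{bacak}. Condition (ii) is sufficient by completeness and Lemma \ref{basic}.(iii).

Conversely, suppose that all members have the convergence property and that both conditions fail. Take $X\in\mathcal C$ that is not CAT(0), and $Z\in\mathcal C$ with a proximal sequence of infinite length. This sequence converges, so it is a convergent descent chain by Proposition \ref{ppa-to-chain}. Choose a segment of length $\rho>0$ in $X$. Then $X\times[0,\rho]\times Z$ is a closed convex subset of $X\times X\times Z\in\mathcal C$. Extend the function given by Theorem \ref{divergence} by $+\infty$ outside this subset. The extension is convex, lsc and proper, attains its minimum, and has the same divergent proximal sequence. This is a contradiction.
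\end{proof}

We end with some comments on the scope of these results.
\begin{enumerate}[(i)]
\item Some auxiliary factor is needed in Theorem \ref{main}. There are strictly convex non-Euclidean normed planes in which nearest point projections onto closed convex sets are nonexpansive (see \cite{Kel16}). Since $x_{n+1}$ is the projection of $x_n$ onto $\{f\leq f(x_{n+1})\}$, proximal sequences in such a plane are Fej\'er monotone. They converge by Lemma \ref{basic}.(iii).
\item The constant in the CAT(0) inequality is critical. Let $X$ be the unit square of $\R^2$ with the $\ell^p$ norm, $1<p<2$. By the sharp uniform convexity inequality of \cite{BalCarLie94}, the midpoint $m$ of any segment $[y,z]$ in the compact Busemann space $X\times[0,1]\times D$ satisfies
\[d^2(x,m)\leq\frac12d^2(x,y)+\frac12d^2(x,z)-\frac{p-1}4d^2(y,z).\]
As $X$ is not CAT(0), this product lacks the convergence property. So Theorem \ref{bacak} fails, already in dimension five, if the coefficient $1/4$ is replaced by any smaller one.
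\item Theorem \ref{divergence} assumes neither completeness nor local compactness. The sequences it produces have subsequences converging to different points, so they do not $\Delta$-converge. Hence the conclusion of Ba\v{c}\'ak's $\Delta$-convergence theorem fails in $X\times Q$ for every Busemann space $X$ that is not CAT(0).
\item The divergence also occurs in continuous time. In Proposition \ref{chain-to-ppa}, the descending slope of $f$ at the interior points of the $k$th side is exactly $\lambda_k$. Traversing this side with speed $\lambda_k$, for each $k$, gives a curve of maximal slope in the sense of \cite{AmbGigSav08} that passes through all the iterates.
\item We do not know whether the dimension in Proposition \ref{three} is the smallest possible, that is, whether all compact Busemann spaces of dimension at most two have the convergence property.
\end{enumerate}

\end{document}
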